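\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Hyp}{\mathcal H}
\newcommand{\Alg}{\mathcal A}
\newcommand{\Nat}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\nlab}{n_{\mathrm{lab}}}
\newcommand{\nctr}{n_{\mathrm{ctr}}}
\newcommand{\nm}[1]{\lVert #1\rVert_{*}}

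\title{The Price of the Hidden Direction:\\ Testing, Identification and Generation\\ from Random Contrastive Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contrastive pair contains one positive and one negative example, in unknown order. \citet{lhjg26} developed the limit theory of adversarial pairs and left the statistical theory open. We determine the worst-case price of the hidden order when the two points are drawn independently. Our bounds compare pairs directly with labeled data. They hold for every hypothesis class and every family of distributions, with no dependence on the domain or on any dimension.
(1)~Every testing problem that $n$ labeled examples solve, and that does not depend on the names of the two sides, is solved by $O(n^2)$ pairs. More generally, hiding the order of $k$-tuples from $k$ sources costs at most the $k$-th power. The exponent is optimal for every $k$. The proof gives one explicit unbiased estimator that simulates all supervised procedures.
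(2)~For identifying the target up to complement, $(1+o(1))n$ pairs replace $n$ labeled examples, at every noise rate below $1/2$. The constant $1$ is optimal. On clean data, the contrastive threshold of every class lies asymptotically between half the supervised threshold and the supervised threshold.
(3)~For generation the price is infinite. On some countable classes, $r$ examples from each side suffice, but no number of pairs guarantees a success probability above $2^{1-r}$, which guessing the orientations already attains.

\medskip\noindent\textbf{Keywords:} contrastive presentations, unordered pairs, sample complexity, U-statistics, stochastic block model, generation
\end{abstract}

\section{Introduction}
\label{sec:intro}

A learner in the model of \citet{gold67} must name an unknown target from examples. A learner in the model of \citet{km24} must produce new examples of it. \citet{lhjg26} study both tasks when every observation is an unordered pair with one positive and one negative point. Their aim is to measure what the missing bit, the direction of the pair, is worth. Against an adversary it is worth a great deal: two hypotheses with incomparable supports are confusable unless the supports overlap and cover the whole domain.

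They leave open what happens when the pairs are random, and ask whether phase transitions govern identification. We study this regime for all classes at once. Instead of bounding the sample complexity by a parameter of the class, we ask: \emph{if $n$ labeled examples solve a problem, how many unordered pairs solve it?}

\paragraph{The model.}
There are two unknown distributions, $P$ on the positives and $Q$ on the negatives. An observation is $\{x,y\}$ with independent $x\sim P$ and $y\sim Q$. Uniform $P$ and $Q$ give a uniformly random edge of the cut, which is the bipartite random graph suggested by \citet{lhjg26}. Exchanging $P$ and $Q$ leaves the data unchanged. So the right benchmark is a labeled sample in which the \emph{names} of the two labels are hidden. The benchmark hides one bit in total, and the pairs hide one bit each. We also treat $k$ sources and unordered $k$-tuples, which we call \emph{bags}.

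Some assumption on how points are paired is necessary. If the pairs come from a fixed matching, then reversing the labels on one of its edges changes the target but not the data.

\paragraph{Three examples.}
\begin{itemize}
\item \emph{Two coins.} A binary feature has mean $\frac12+\gamma$ on one side and $\frac12-\gamma$ on the other. About $\gamma^{-2}$ labeled examples detect the bias. Pairs reveal only a correlation of order $\gamma^2$, so about $\gamma^{-4}$ are needed.
\item \emph{Parities.} The target is an affine function on $\mathbb F_2^d$. A labeled example gives one linear equation, and so does a pair. Both kinds of data identify the target up to complement after about $d$ observations.
\item \emph{A monochromatic set.} The learner must name $r$ points on the same side. With labels this is trivial. On a huge domain the observed pairs form a matching, and the learner can only guess.
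\end{itemize}
We prove that each example is the worst case for its kind of task.

\subsection{Main results}

\paragraph{(1) Any test: at most the square.}
From $N\ge C_kn^k$ bags one can estimate the expectation of any bounded statistic of a supervised sample of size $n$, without bias and with variance at most $C_kn^k/N$ (Theorem~\ref{thm:sim}). The sources are arbitrary, and $C_k$ depends only on $k$. Hence every problem with countably many answers that is solvable at sample size $n$ is solvable from $O_k(n^k)$ bags (Corollary~\ref{cor:decide}). This includes every test between two composite hypotheses, however irregular. The exponent is optimal, even for sources with disjoint supports (Theorem~\ref{thm:lower}). Estimation in any separable metric space costs $O_k(n^{k+1})$ bags, at three times the error. The theorem also gives a dimension-free bound for orbit recovery under a finite group (Corollary~\ref{cor:orbit}).

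\paragraph{(2) Identification: one pair per label.}
Suppose that labels are wrong with probability $\eta<1/2$, and that pairs fail to cross the cut with the same probability. For every class, $(1+o(1))n$ pairs identify the target with the confidence of $n$ labeled examples, up to $o(1)$ (Theorem~\ref{thm:id}). For $\eta=0$ this locates the contrastive threshold of every class up to a factor of two. Both ends of the interval are attained by classes with a sharp phase transition (Proposition~\ref{prop:ends}). At one end the observed graph becomes connected at the threshold. At the other end it is still a matching.

\paragraph{(3) Generation: no bound.}
No function of the supervised sample size bounds the number of pairs needed to generate an unseen positive (Theorem~\ref{thm:gen}). In the limit, generation is the easier task. Measured by the price of the hidden direction, it is the harder one.

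\subsection{The idea: estimate a logarithm}

Guessing the order of $n$ pairs succeeds with probability $2^{1-n}$. Estimating the sources first, for example from moments, costs a number of samples that grows with the domain. We do neither.

Multiply measures by taking symmetrized products, and treat a point as a unit mass. Then $(1-x)(1-y)$ can be computed from the unordered pair $\{x,y\}$, and its mean is $\chi=(1-P)(1-Q)$. Formally,
\[
-\log\chi=\sum_{n\ge1}\frac{P^n+Q^n}{n}.
\]
So the part of degree $n$ of $-n\log\chi$ is $P^n+Q^n$: up to a factor $2$, the law of $n$ points from \emph{one} side. We estimate this part by a U-statistic. Written out, the estimator is an alternating sum with exponentially large total weight. But after division by $\chi$ the fluctuation of one pair factors into a term for $x$ and a term for $y$. Each resulting term is a Hoeffding component of a bounded statistic, and such components are small. This gives variance $O(n^2/N)$.

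Identification uses a second idea. The partner of a point proposes a label for it. We look for hypotheses that the supervised learner returns when it is fed their own proposals. There are $2^N$ labelings to try, but only $O(N)$ such fixed points in expectation.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:sim} builds the estimator. Sections~\ref{sec:testing}, \ref{sec:id} and~\ref{sec:gen} treat testing, identification and generation. Section~\ref{sec:conclusion} lists open problems. The appendix proves the identification results in full.

\section{Related Work}
\label{sec:related}

\paragraph{Learning in the limit.}
Contrastive presentations, and the question about random pairs, are due to \citet{lhjg26}. For positive data, stochastic examples were studied by \citet{angluin88}, and learning rates by \citet{kmv25} and \citet{hp26}. Those rates have constants that depend on the target. Our sample sizes are uniform over the model.

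\paragraph{Unordered pairs in statistics.}
Tests of $P=Q$ from unordered pairs go back to \citet{hinkley73} and \citet{dp88}; \citet{dk19} give an empirical-process theory. \citet{lamy12} recovers the sources from anonymous bids as roots of a polynomial. \citet{hl26} give reconstructions and finite-sample bounds on the real line. The polynomial $\chi$ is the measure-valued form of this root description. These works treat particular questions. We know of no earlier bound, of any polynomial degree, that covers all supervised tests on all domains. A generic polynomial equivalence in a similar spirit, between two models of corruption, is due to \citet{bv25}.

\paragraph{Learning from pair signals.}
\citet{bns18} and \citet{dbs21} derive risk estimators and generalization bounds for similar and dissimilar pairs. Using one view as a noisy label for a conditionally independent view is the idea of co-training \citep{bm98}, and our identification algorithm starts from it. For unrestricted partitions, sharp thresholds for exact recovery from noisy edges are known \citep{abbs14,abh16}. Theorem~\ref{thm:id} allows any class of partitions and any vertex weights.

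\paragraph{Invariants and moments.}
In orbit recovery at high noise, the degree of the separating invariants determines how the sample size scales with the noise \citep{aps18,pwbrs19,bbknpw23}. Those results fix the signal space and let the noise grow. Our bound has the same form at all noise levels and in all dimensions. The reduction of invariants to power sums follows \citet{noether16}, and the orthogonal expansion is that of \citet{hoeffding48}. Our lower bound is a standard moment-matching argument, as in \citet{hk18}. The main new step is the variance bound of Proposition~\ref{prop:power}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Setting.}
The domain $\X$ is a standard Borel space. \emph{Sources} are probability measures $\bP=(P_1,\dots,P_k)$ on $\X$, with $k\ge2$. We write $[k]=\{1,\dots,k\}$ and $P^n$ for the $n$-fold product of $P$. Learners may be randomized, and we do not restrict their running time.

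\begin{definition}[Bags and supervised samples]
A \emph{bag} is the multiset $\{x_1,\dots,x_k\}$ of independent points $x_i\sim P_i$. Different bags are independent. A \emph{supervised sample of size $n$} consists of $k$ lists of $n$ independent points, one list from each source, with the lists in random order. Its law is
\[
\Lambda_n:=\frac1{k!}\sum_{\pi\in S_k}P_{\pi(1)}^n\otimes\cdots\otimes P_{\pi(k)}^n .
\]
\end{definition}

If a problem is invariant under renaming the sources, a learner for ordinary labeled data also works on $\Lambda_n$.

Our estimators are random signed measures. Each has bounded total variation and is a function of finitely many random points. We measure their size by testing them against bounded statistics.

\begin{definition}[Test norm]
For a random signed measure $Z$, let
\[
\nm Z:=\sup_T\Big(\E\,\Big\lVert\int T\,dZ\Big\rVert^2\Big)^{1/2},
\]
where $T$ ranges over deterministic measurable maps into the unit ball of a separable Hilbert space.
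\end{definition}

\begin{lemma}[Basic properties]
\label{lem:norm}
\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\nm\cdot$ is a seminorm, and $\nm Z\le1$ if $Z$ is a random probability measure.
\item If $Z$ and $Z'$ are independent, then $\nm{Z\otimes Z'}\le\nm Z\nm{Z'}$.
\item Fix finitely many independent variables. For each subset $S$ of them, let $Z_S$ depend only on the variables in $S$ and have mean zero in each of them. Then the vectors $\int T\,dZ_S$ are orthogonal in $L^2$ for every $T$. In particular $\nm{\sum_SZ_S}^2\le\sum_S\nm{Z_S}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b), let $T(y,y')$ take values in the unit ball of $\mathsf H$, and let $\Omega$ be the probability space of $Z$. Then $T'(y'):=\int T(y,y')\,Z(dy)$ is an element of the Hilbert space $L^2(\Omega;\mathsf H)$, of norm at most $\nm Z$. By independence and Fubini's theorem,
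\[
\E\Big\lVert\int T\,d(Z\otimes Z')\Big\rVert^2=\E\Big\lVert\int T'\,dZ'\Big\rVert^2_{L^2(\Omega;\mathsf H)}\le\nm Z^2\nm{Z'}^2 .
\]
For (c), given $S\ne S'$, integrate first over a variable that lies in exactly one of them.
\end{proof}

\section{Simulating a Supervised Sample}
\label{sec:sim}

We first estimate $\sum_iP_i^n$, and then assemble $\Lambda_n$ from such sums.

\subsection{The algebra of samples}

Let $\Alg_m$ be the space of finite signed measures on $\X^m$ that are invariant under permutations of the coordinates, with $\Alg_0=\mathbb R$. The product of $\mu\in\Alg_m$ and $\nu\in\Alg_{m'}$ is the average of $\mu\otimes\nu$ over all permutations of the $m+m'$ coordinates. This makes $\Alg:=\prod_{m\ge0}\Alg_m$ a commutative algebra of formal series. We write $[\,\cdot\,]_n$ for the part of degree $n$, and identify a point $x$ with $\delta_x\in\Alg_1$. The $n$-th power of $P\in\Alg_1$ is the product measure $P^n$. Series with constant term $1$ have formal inverses and logarithms, which obey the usual rules.

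\begin{lemma}[Centered products are small]
\label{lem:centered}
Let $0\le r_i\le l_i$ for $i\in[k]$, and let $x_{i,s}\sim P_i$ be independent. Then
\[
\Big\lVert\prod_i P_i^{\,l_i-r_i}\prod_{s=1}^{r_i}(x_{i,s}-P_i)\Big\rVert_*^2\ \le\ \prod_i\binom{l_i}{r_i}^{-1}.
\]
\end{lemma}

\begin{proof}
Write $x_{i,s}=P_i+(x_{i,s}-P_i)$ and expand the probability measure $\prod_i\prod_{s\le l_i}x_{i,s}$. Integrate a statistic $T$. By Lemma~\ref{lem:norm}, the terms are orthogonal and their second moments sum to at most $1$. At least $\prod_i\binom{l_i}{r_i}$ of the terms have the same distribution as the one in the statement.
\end{proof}

\subsection{Power sums}

Let bag $t\in[N]$ be $\{x_{1,t},\dots,x_{k,t}\}$ with $x_{i,t}\sim P_i$. Put
\[
\chi_t:=\prod_{i=1}^k(1-x_{i,t}),\qquad \chi:=\E\chi_t=\prod_{i=1}^k(1-P_i).
\]
The element $\chi_t$ is symmetric in the points of the bag, so the learner can compute it. For $w_1,\dots,w_N\in\Alg$, let $U_m(w_t):=\binom Nm^{-1}\sum_{|J|=m}\prod_{t\in J}w_t$, where $J$ ranges over subsets of $[N]$. Our estimator is
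\begin{equation}
\label{eq:estimator}
Z_n:=n\Big[\sum_{m=1}^n\frac1m\,U_m(1-\chi_t)\Big]_n .
\end{equation}

\begin{proposition}[Power sums]
\label{prop:power}
If $N\ge4(8kn)^k$, then
\[
\E Z_n=\sum_{i=1}^kP_i^n\qquad\text{and}\qquad\nm{Z_n-\E Z_n}^2\le\frac{k^3(32kn)^k}{N}.
\]
\end{proposition}

\begin{proof}
We expand the error into orthogonal terms, bound one term, and sum the bounds.

\emph{The expansion.} Let $w:=1-\chi$, so that $1-\chi_t=w+(\chi-\chi_t)$. Multiplying out gives
\[
U_m(1-\chi_t)=\sum_{j=0}^m\binom mj w^{m-j}\,U_j(\chi-\chi_t).
\]
Insert this in \eqref{eq:estimator}. Neither $w$ nor $\chi-\chi_t$ has a constant term. So for each $j\le n$ we may extend the sum over $m$ to infinity without changing the part of degree $n$. The terms with $j=0$ give $n[-\log\chi]_n=\sum_iP_i^n$. For $j\ge1$,
\[
\sum_{m\ge j}\frac1m\binom mjw^{m-j}=\frac1j\sum_{m\ge j}\binom{m-1}{j-1}w^{m-j}=\frac{\chi^{-j}}j .
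\]
Therefore
\[
Z_n-\sum_iP_i^n=\sum_{j=1}^n\frac nj\big[U_j(1-\chi_t/\chi)\big]_n .
\]
The quotient factors over the sources:
\[
\frac{\chi_t}\chi=\prod_{i=1}^k\Big(1-\frac{x_{i,t}-P_i}{1-P_i}\Big).
\]
For $S\subseteq[k]\times[N]$, let $j(S)$ be the number of bags $t$ that occur in $S$. We obtain
\begin{equation}
\label{eq:expansion}
Z_n-\sum_iP_i^n=\sum_{j=1}^n\frac nj\binom Nj^{-1}\sum_{S:\,j(S)=j}\pm V_S,
\qquad V_S:=\Big[\prod_{(i,t)\in S}\frac{x_{i,t}-P_i}{1-P_i}\Big]_n ,
\end{equation}
with deterministic signs. The measure $V_S$ depends only on the points indexed by $S$ and has mean zero in each. So $Z_n$ is unbiased, and Lemma~\ref{lem:norm}(c) applies.

\emph{One term.} Fix $S$ with $j(S)=j$. Let $r_i$ count the elements of $S$ with first coordinate $i$, and put $r:=\sum_ir_i$. Then $j\le r\le kj$. Let $I:=\{i:r_i\ge1\}$ and $a:=|I|$. For $i\in I$,
\[
(1-P_i)^{-r_i}=\sum_{l\ge r_i}\binom{l-1}{r_i-1}P_i^{\,l-r_i}.
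\]
Below, $l$ ranges over the vectors $(l_i)_{i\in I}$ with $l_i\ge r_i$ and $\sum_il_i=n$. Lemma~\ref{lem:centered} and the triangle inequality give
\begin{align*}
\nm{V_S}
&\le\sum_l\prod_{i\in I}\binom{l_i-1}{r_i-1}\binom{l_i}{r_i}^{-1/2}
=\sum_l\prod_{i\in I}\frac{r_i}{l_i}\binom{l_i}{r_i}^{1/2}\\
&\le n^{(r-a)/2}\prod_{i\in I}\frac{r_i}{\sqrt{r_i!}}\ \sum_l\prod_{i\in I}l_i^{-1/2}.
\end{align*}
The last step uses $\binom{l_i}{r_i}\le l_i^{r_i}/r_i!$ and $l_i^{(r_i-1)/2}\le n^{(r_i-1)/2}$. Some $l_i$ is at least $n/a$. Choose this index, and sum the other coordinates freely over $[n]$. This yields
\[
\sum_l\prod_{i\in I}l_i^{-1/2}\le a\,(a/n)^{1/2}(2\sqrt n)^{a-1}\le k^{3/2}2^{k-1}n^{a/2-1}.
\]
Also $\prod_{i\in I}r_i\le2^r$, and $r!/\prod_ir_i!\le k^r$ by the multinomial theorem. Hence
\begin{equation}
\label{eq:oneterm}
\nm{V_S}^2\le\frac{k^34^{k-1}}{n^2}\cdot\frac{(4kn)^r}{r!}\le\frac{k^34^{k-1}}{n^2}\cdot\frac{(4kn)^{kj}}{j!}.
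\end{equation}

\emph{The sum.} At most $\binom Nj2^{kj}$ sets have $j(S)=j$. For $j\le n\le N/2$ we have $j!\binom Nj\ge(N/2)^j$. So \eqref{eq:expansion} and \eqref{eq:oneterm} give
\[
\nm{Z_n-\E Z_n}^2\le k^34^{k-1}\sum_{j\ge1}\Big(\frac{2(8kn)^k}N\Big)^j\le\frac{k^3(32kn)^k}N,
\]
because the ratio of the geometric series is at most $1/2$.
\end{proof}

\subsection{All sources at once}

\begin{theorem}[Simulation]
\label{thm:sim}
For every $k\ge2$ there is a constant $C_k=k^{O(k)}$ with the following property. For $n\ge1$ and $N\ge C_kn^k$, one can compute from $N$ bags a finitely supported signed measure $\widehat\Lambda$ on $\X^{kn}$ such that, for all sources $\bP$,
\[
\E\widehat\Lambda=\Lambda_n\qquad\text{and}\qquad\nm{\widehat\Lambda-\Lambda_n}^2\le\frac{C_kn^k}N .
\]
\end{theorem}

\begin{proof}
For a partition $\Pi$ of $[k]$, let $\mu(\Pi):=\prod_{B\in\Pi}(-1)^{|B|-1}(|B|-1)!$. Then $\sum_\Pi|\mu(\Pi)|=k!$. M\"obius inversion on the partition lattice \citep{rota64} writes a sum over injective maps $[k]\to[k]$ as $\sum_\Pi\mu(\Pi)$ times the sum over the maps that are constant on the blocks of $\Pi$. Thus
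\[
\Lambda_n=\frac1{k!}\sum_\Pi\mu(\Pi)\bigotimes_{B\in\Pi}\Big(\sum_iP_i^{\,n|B|}\Big),
\]
where the factor of $B$ occupies the coordinates of the lists in $B$. For $k=2$ this reads
\[
2\Lambda_n=(P^n+Q^n)\otimes(P^n+Q^n)-(P^{2n}+Q^{2n}).
\]

Form $k$ disjoint groups of $\lfloor N/k\rfloor\ge N/(2k)$ bags. Define $\widehat\Lambda$ by replacing the factor of $B$ with $Z_{n|B|}$, using different groups for different blocks of the same partition. The factors are independent, so $\E\widehat\Lambda=\Lambda_n$.

Take $C_k:=2k^6(k+1)^{2k-2}(32k^2)^k$. Since $n|B|\le kn$, Proposition~\ref{prop:power} applies to every factor. It bounds the test norm of the error by $\gamma$, where $\gamma^2:=2k^4(32k^2n)^k/N\le1$. Each mean has test norm at most $k$, so each estimate has test norm at most $k+1$. Replace the factors one at a time and use Lemma~\ref{lem:norm}(b). The error of each tensor product is then at most $k(k+1)^{k-1}\gamma$, and the same bound holds for $\widehat\Lambda$. Its square is $C_kn^k/N$.
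\end{proof}

\section{Testing and Estimation}
\label{sec:testing}

A \emph{problem} is a set of tuples $\bP$ of sources, together with an answer $\varphi(\bP)$ for each. A learner must succeed for every tuple in the set.

\begin{corollary}[Every problem]
\label{cor:decide}
\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Let the set of answers be countable. If a supervised sample of size $n$ suffices to output $\varphi(\bP)$ with probability $2/3$, then $O_k(n^k\log(2/\delta))$ bags suffice with probability $1-\delta$.
\item Let the answers lie in a separable metric space. If a supervised sample of size $n$ suffices to estimate $\varphi(\bP)$ within $\varepsilon$ with probability $9/10$, then $O_k(n^{k+1})$ bags suffice to estimate it within $3\varepsilon$ with probability $4/5$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $T(s)\in\ell^2$ be the vector of output probabilities of the learner on the sample $s$. In $\int T\,d\Lambda_n$, the correct coordinate is at least $2/3$ and all others are at most $1/3$. With $\lceil108C_kn^k\rceil$ bags, $\int T\,d\widehat\Lambda$ is at distance less than $1/6$ from this vector with probability at least $2/3$. Its largest coordinate is then the correct answer. Repeat and take a majority.

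(b) Take $n$ bags. Run the learner on each of the $(k!)^n$ ways to distribute their points among $k$ lists, one point of each bag per list. With probability at least $9/10$, some output lies within $\varepsilon$ of $\varphi(\bP)$. For each output $v$, let $p_v$ be the probability under $\Lambda_n$ that the learner answers within $2\varepsilon$ of $v$. Then $p_v\ge9/10$ if $v$ is within $\varepsilon$ of $\varphi(\bP)$, and $p_v\le1/10$ if $v$ is farther than $3\varepsilon$. Use fresh bags to form $O_k(n)$ independent copies of $\widehat\Lambda$, each from $O_k(n^k)$ bags. Their medians estimate all the $p_v$ within $1/4$, with probability at least $9/10$. Output any $v$ whose estimate exceeds $1/2$.
\end{proof}

For example, part (a) covers testing whether some member of a class separates $P$ from $Q$ with small error, and tolerant testing of any symmetric distance between $P$ and $Q$. Neither the null nor the alternative needs any structure.

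\begin{theorem}[The exponent is optimal]
\label{thm:lower}
For every $k\ge2$ and all large $n$ there is a problem with two answers, on a finite domain, that is solvable with probability $2/3$ from a supervised sample of size $n$ but requires $\Omega_k(n^k)$ bags. The sources have pairwise disjoint supports, so for $k=2$ the bags are clean contrastive pairs.
\end{theorem}

\begin{proof}
We first use coins and then separate their supports.

\emph{Coins.} Let $0<\gamma\le1/4$. For $a\in\{0,\pi/k\}$ put $c_i:=\cos(a+2\pi i/k)$, and let source $i$ be a coin with bias $\frac12+\gamma c_i$. The answer is $a$. The largest $c_i$ is $1$ in the first case and $\cos(\pi/k)$ in the second. So a supervised sample of size $O_k(\gamma^{-2})$ suffices, and we may take $\gamma=\Theta_k(n^{-1/2})$.

We have $\prod_i(z-c_i)=2^{1-k}(\mathsf T_k(z)-\cos ka)$, where $\mathsf T_k$ is the Chebyshev polynomial. So the elementary symmetric polynomials of the $c_i$ of degree below $k$ do not depend on $a$. A bag is determined by its number of heads, whose generating function is
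\[
\prod_i\Big(\frac{1+z}2+\gamma c_i(z-1)\Big).
\]
The two generating functions therefore differ by $\pm2^{2-k}\gamma^k(z-1)^k$. Every count has probability at least $4^{-k}$, so the Kullback--Leibler divergence of one bag is $O_k(\gamma^{2k})$. By Pinsker's inequality, $N$ bags give total variation distance at most $1/10$ for some $N=\Theta_k(n^k)$.

\emph{Disjoint supports.} Let $\X=\{0,1\}\times[kL]$. Partition $[kL]$ into $k$ blocks of size $L$. Source $i$ now outputs its coin together with an independent uniform tag from block $i$. The problem contains all such partitions. The supervised learner ignores the tags. For the lower bound, choose the partition uniformly. Except with probability $kN^2/L$, the $kN$ tags are distinct. They then form a uniformly random injective sequence, independent of the coins and of $a$. For large $L$ the total variation distance stays below $1/3$, so no learner succeeds with probability $2/3$ in both cases.
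\end{proof}

Other hidden symmetries reduce to bags. The exponent in the next statement is Noether's bound on the degree of generating invariants.

\begin{corollary}[Finite group actions]
\label{cor:orbit}
Let $G$ be a group of $k\ge2$ orthogonal maps of $\mathbb R^d$. Let $\varphi$ be a $G$-invariant function from a $G$-invariant set $\Theta\subseteq\mathbb R^d$ to a countable set. Suppose that $n$ samples from $\mathcal N(\vartheta,\sigma^2I)$ determine $\varphi(\vartheta)$ with probability $2/3$, for all $\vartheta\in\Theta$. Then so do $O_k(n^k)$ independent samples $Y_t\sim\mathcal N(g_t\vartheta,\sigma^2I)$ with arbitrary unknown $g_t\in G$. The constant does not depend on $d$, $\sigma$, $\Theta$ or $\varphi$.
\end{corollary}

\begin{proof}
Given $Y_t$, draw independent $W_g\sim\mathcal N(0,k\sigma^2I)$ for $g\in G$, with average $\overline W$. The vectors $Y_t+W_g-\overline W$ are jointly Gaussian and uncorrelated, with law $\mathcal N(g_t\vartheta,k\sigma^2I)$. So $\{g(Y_t+W_g-\overline W):g\in G\}$ is a bag from the sources $\mathcal N(g\vartheta,k\sigma^2I)$, $g\in G$, whatever $g_t$ is. In a supervised sample of size $kn$, average the first list in groups of $k$. This gives $n$ samples from $\mathcal N(g\vartheta,\sigma^2I)$ for a single $g$, and they determine $\varphi(g\vartheta)=\varphi(\vartheta)$. Apply Corollary~\ref{cor:decide}(a).
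\end{proof}

\section{Identification at Every Noise Rate}
\label{sec:id}

When the answer is the target itself, it tells the learner how to orient the pairs. This removes the square.

From now on $\X$ is countable, and $\Hyp$ is a countable class of hypotheses $h:\X\to\{0,1\}$. A \emph{model} is any set of triples $(h,P,Q)$ with $h\in\Hyp$, $P(h=1)=1$ and $Q(h=0)=1$. One hypothesis may occur with many pairs of distributions. Put $M:=(P+Q)/2$ and $[h]:=\{h,1-h\}$. If $\Hyp$ contains no two complementary hypotheses, then $[h]$ determines $h$.

\begin{definition}[Noisy data]
Fix $\eta\in[0,1/2)$. A \emph{noisy example} is $(x,u)$, where $x\sim M$ and $u$ is $h(x)$ flipped with probability $\eta$. A \emph{noisy pair} is $\{x,y\}$, where $x\sim M$, and $y$ is drawn from the source of the other side with probability $1-\eta$ and from the source of the same side otherwise.

Let $\nctr(\delta)$ be the least number of independent noisy pairs from which some learner outputs $[h]$ with probability at least $1-\delta$, for every triple of the model. Let $\nlab(\delta)$ be the corresponding number of noisy examples, for a learner that must also succeed when all labels are complemented.
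\end{definition}

For $\eta=0$ these pairs are bags. For $\eta>0$ they are the edges of a disassortative block model with vertex weights $M$. If the model is closed under $(h,P,Q)\mapsto(1-h,Q,P)$, then $\nlab$ is the ordinary supervised sample complexity of finding $[h]$.

\begin{theorem}[One pair per label]
\label{thm:id}
For all $\eta\in[0,1/2)$ and $\varepsilon\in(0,1)$ there is a constant $C=C(\eta,\varepsilon)$ such that, for every model and every $\delta$:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\nctr(\delta+\varepsilon)\le(1+\varepsilon)\,\nlab(\delta)+C$;
\item if $\eta=0$, then $\nlab(\delta+\varepsilon)\le(2+\varepsilon)\,\nctr(\delta)+C$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For (b), match examples with opposite labels. For (a), order each pair at random as $(x_i,y_i)$. A hypothesis $g$ proposes the label $1-g(y_i)$ for $x_i$, and the proposals of the target form a sample of noisy examples. Call $g$ self-consistent if the supervised learner often returns $[g]$ on subsamples with these labels.

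A labeling that differs from the target's proposals on a set $F$ supports only a bounded number of hypotheses. Each of them is self-consistent through this labeling only if it errs on exactly the partners indexed by $F$. That has probability roughly $\binom N{|F|}^{-1}$ at most, which cancels the number of sets $F$. A small validation sample then leaves only hypotheses that dispute a bounded number of labels. The disputed set is nearly uniform, so the supervised learner can do without it. Appendix~\ref{app:id} gives the full proof.
\end{proof}

Neither constant can be improved. Let $H_2$ be the binary entropy function.

\begin{proposition}[Both ends occur]
\label{prop:ends}
Fix $\delta\in(0,1)$, and let $P$ and $Q$ be uniform on the two sides of the target.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For the nonconstant affine functions on $\mathbb F_2^d$ and any $\eta<1/2$, both $\nlab(\delta)$ and $\nctr(\delta)$ equal $(1+o(1))\,d/(1-H_2(\eta))$ as $d\to\infty$.
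\item For all $L$-element subsets of $[2L]$ and $\eta=0$, we have $\nlab(\delta)=(2+o(1))L\ln L$ and $\nctr(\delta)=(1+o(1))L\ln L$ as $L\to\infty$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:id}. The leading terms do not depend on $\delta$, so both transitions are sharp. In (b) the transition is the connectivity threshold. In (a) it occurs at $O(d)$ edges on $2^d$ vertices. So the shape of the observed graph does not locate the threshold in general, whereas the supervised sample complexity does, up to a factor of two on clean data.

\section{Generation}
\label{sec:gen}

A generator succeeds if it outputs a positive of the target that does not occur in its sample. Here the data are clean. A generator for supervised samples of size $r$ can always be run on $r$ pairs with guessed orientations. This multiplies its success probability by a factor of at least $2^{1-r}$. In general nothing better is possible.

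\begin{theorem}[No bound for generation]
\label{thm:gen}
For every $r\ge2$ and $\varepsilon\in(0,1)$ there is a model, in which every target has infinitely many positives and $P$ gives mass to each of them, with the following properties.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item From a supervised sample of size $r$, some generator succeeds with probability at least $1-\varepsilon$ on every triple.
\item For every $N$ and every generator that reads $N$ pairs, the infimum of the success probability over the model is at most $2^{1-r}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\X$ consist of the positive integers and of all \emph{claims} $(S,j)$, where $S$ is a set of $r$ positive integers and $j\in\Nat$. For each $L\ge r^2/\varepsilon$ and each pair of disjoint $L$-element sets $A,B\subseteq[L^2]$, define a target by
\[
\supp(h):=A\cup\{(S,j):\ S\subseteq A\text{ or }S\subseteq B\}.
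\]
Let $Q$ be uniform on $B$. Let $P$ put mass $1-1/L$ uniformly on $A$, and spread the remaining mass over all positive claims.

(a) Except with probability $r^2/L\le\varepsilon$, the first list consists of $r$ distinct integers. They form a set $S$ inside $A$ or inside $B$. Output an unseen claim $(S,j)$.

(b) Fix $N$ and a generator, take $L$ large, and choose $(A,B)$ uniformly. With probability $1-O(N^2/L)$, the pairs consist of $2N$ distinct integers. Given such data, $(A,B)$ is uniform among the choices for which every pair joins $A$ to $B$. So the orientations are independent fair bits, and an unseen integer lies in $A\cup B$ with probability at most $2L/(L^2-2N)$.

Hence an unseen integer, or a claim that involves one, is positive with probability $O(1/L)$. A claim about seen integers is negative if it contains both points of a pair. Otherwise it involves $r$ different pairs and is positive with probability $2^{1-r}$. The average success probability is thus at most $2^{1-r}+o(1)$ as $L\to\infty$.
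\end{proof}

\begin{remark}[Why the estimator is signed]
Suppose that some fixed number of pairs could be turned into a sample whose law is always close to $\Lambda_r$ in total variation. Running the generator of (a) on that sample would contradict (b). So pairs can estimate every expectation under $\Lambda_r$, by Theorem~\ref{thm:sim}, but they cannot produce a draw from it.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

With independent endpoints, the worst-case price of the hidden direction depends only on the task. Identification needs one pair per labeled example. Testing can need the square of the sample size, and never needs more. Generation can be impossible at every sample size. Three questions remain.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \emph{Metric estimation.} Can the exponent $k+1$ in Corollary~\ref{cor:decide}(b) be lowered to $k$?
\item \emph{Running time.} Our reductions call the supervised learner exponentially often, and the constant $C(\eta,\varepsilon)$ in our proof is very large. When does an efficient supervised learner give an efficient contrastive one?
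\item \emph{Dependent endpoints.} Do the bounds extend to pair distributions with a spectral gap? They fail for matchings, and we have proved them only for the independent-endpoint models above.
\end{enumerate}

\appendix

\section{Proofs for Section~\ref{sec:id}}
\label{app:id}

Put $\rho:=1-2\eta$ and $f:=2h-1$. Before its order is hidden, a noisy pair has the law
\begin{equation}
\label{eq:pairlaw}
\Pr(x,y)=M(x)M(y)\big(1-\rho f(x)f(y)\big).
\end{equation}
This law is symmetric, so the learner recovers it by ordering the pair at random.

\subsection{Validation}

For a hypothesis $g$, let $e(g):=M(g\ne h)$. Call $g$ \emph{aligned} if $e(g)\le1/2$. At least one of $g$ and $1-g$ is aligned. Given $m$ noisy pairs, let $\viol(g)$ count those with $g(x)=g(y)$, and put
\[
W(g):=\exp\Big(\frac\rho4\big(\viol(h)-\viol(g)\big)\Big).
\]

\begin{lemma}[Validation]
\label{lem:validation}
If $g$ is aligned, then $\E W(g)\le\exp(-m\rho^2e(g)/8)$.
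\end{lemma}

\begin{proof}
Write $e=e(g)$ and $f'=2g-1$. For one pair let
\[
\xi:=\one[g(x)=g(y)]-\one[h(x)=h(y)]=\tfrac12\big(f'(x)f'(y)-f(x)f(y)\big).
\]
By \eqref{eq:pairlaw}, $\E f'(x)f'(y)=(\E_Mf')^2-\rho(1-2e)^2$ and $\E f(x)f(y)=-\rho$. So $\E\xi\ge2\rho e(1-e)$. We have $\xi\ne0$ exactly when $g$ errs on one of the two points. The law \eqref{eq:pairlaw} is at most $2M\otimes M$, so $\E\xi^2\le4e(1-e)$. The inequality $\exp(-z)\le1-z+z^2$ for $|z|\le1$ gives
\[
\E\exp(-\rho\xi/4)\le1-\rho^2e(1-e)/4\le\exp(-\rho^2e/8).
\]
Multiply over the $m$ pairs.
\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
For (b), let $N=\nctr(\delta)$. By Hoeffding's inequality, with probability at least $1-\varepsilon$ each label occurs at least $N$ times among $\lfloor(2+\varepsilon)N+C\rfloor$ examples. Matching the first $N$ examples with each label gives $N$ independent clean pairs.

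For (a), we define the learner, count the self-consistent hypotheses, show that few labels are disputed, and show that these labels can be dropped. The constants
\[
\kappa:=\frac\varepsilon4,\qquad\lambda:=\frac{\rho^2\varepsilon}{80},\qquad K:=\frac2{\kappa^2}\sum_{t\ge0}\frac{(t+1)^2}{(1+\lambda)^t},\qquad\tau:=\lceil K^2\rceil
\]
depend only on $\eta$ and $\varepsilon$. Let $n:=\max\{\nlab(\delta),n_0\}$, where $n_0=n_0(\eta,\varepsilon)$ is large. Put $m:=\lfloor\varepsilon n/2\rfloor$ and $N:=n+m$. For large $n_0$ we have $\lambda N\le\rho^2m/16$, $m\ge\tau$ and $N\ge3\tau$. We use $N$ training pairs and $m$ validation pairs, at most $(1+\varepsilon)n$ in total.

\emph{The learner.} Let $A$ be a learner with error at most $\delta$ on $n$ examples. We let it first complement all labels with probability $1/2$. Its output law is then invariant under complementing the labels.

Order the training pairs at random as $(x_i,y_i)$. For $u\in\{0,1\}^N$ and $F\subseteq[N]$ with $|F|\le m$, let $q_F(g\mid u)$ be the probability that $A$ outputs $[g]$ on $(x_i,u_i)_{i\in I}$, where $I$ is a uniform $n$-element subset of $[N]\setminus F$. Write $q:=q_\varnothing$. Let $g$ range over the members of $\Hyp$ and their complements, and put $u^g_i:=1-g(y_i)$.

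Call $g$ \emph{self-consistent} if $q(g\mid u^g)\ge\kappa$. Call it a \emph{candidate} if, in addition, its validation count $\viol(g)$ exceeds that of every self-consistent hypothesis by at most $(4/\rho)\ln K$. Both notions are closed under complement. The learner does the following.
\begin{enumerate}
\item Choose a candidate $g_0$.
\item Let $D$ be the union of the sets $\{i:u^g_i\ne u^{g_0}_i\}$, over those candidates $g$ for which this set has fewer than $N/2$ elements.
\item Run $A$ on $(x_i,u_i^{g_0})_{i\in I}$, for a uniform $n$-element subset $I$ of $[N]\setminus D$.
\end{enumerate}
If there is no candidate, or if $|D|>m$, the output is arbitrary.

\emph{Conditioning.} Let $u^*:=u^h$ and $q^*:=q(h\mid u^*)$. The pairs $(x_i,u^*_i)$ are independent noisy examples, so $\E q^*\ge1-\delta$. Let $N_1$ and $N_0$ count the ones and zeros of $u^*$. For large $n_0$, both are at least $N/3$ except with probability $\kappa$.

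Condition on $(x,u^*)$ with $N_0,N_1\ge N/3$. We show that the learner then succeeds with probability at least $q^*-3\kappa$. Averaging gives success probability at least $1-\delta-4\kappa$, as required. We may assume $q^*\ge\kappa$, so that $h$ is self-consistent.

Under the conditioning, the $y_i$ are independent, with law $Q$ if $u_i^*=1$ and law $P$ if $u^*_i=0$. Let $F(g):=\{i:g(y_i)\ne h(y_i)\}$. Then $u^g$ is $u^*$ flipped on $F(g)$. If $F$ contains $t_1$ indices with $u_i^*=1$ and $t_0$ indices with $u^*_i=0$, put
\[
w(F):=\binom{N_1}{t_1}\binom{N_0}{t_0}.
\]
This is the size of the orbit of $F$ under the permutations that preserve $u^*$. These permutations also preserve the law of $y$. So for every fixed finite set $\mathcal S$ of hypotheses,
\begin{equation}
\label{eq:spread}
\Pr\Big(\bigcup_{g\in\mathcal S}F(g)=F\Big)\le\frac1{w(F)}.
\end{equation}

\emph{Counting self-consistent hypotheses.} Let $\mathcal G_F$ be the set of $g$ with $q(g\mid u)\ge\kappa$, where $u$ is $u^*$ flipped on $F$. This set is fixed by the conditioning and has at most $2/\kappa$ members. A hypothesis $g$ is self-consistent exactly when $g\in\mathcal G_{F(g)}$.

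Fix an aligned $g$, and let $\alpha:=P(g=0)$ and $\beta:=Q(g=1)$, so that $\alpha+\beta=2e(g)$. Markov's inequality gives $\Pr(\Bin(N_1,\beta)=t_1)\le(1+\lambda)^{-t_1}\exp(\lambda N\beta)$, and similarly for $\alpha$. Hence
\[
\Pr(F(g)=F)=\frac{\Pr(\Bin(N_1,\beta)=t_1)\Pr(\Bin(N_0,\alpha)=t_0)}{w(F)}\le\frac{\exp(2\lambda Ne(g))}{(1+\lambda)^{|F|}\,w(F)}.
\]
The validation pairs are independent of the training pairs, and $2\lambda N\le\rho^2m/8$. So Lemma~\ref{lem:validation} cancels the exponential:
\[
\E\big[W(g)\,\one[F(g)=F]\big]\le\frac1{(1+\lambda)^{|F|}\,w(F)}.
\]
The sets of size $t$ form at most $t+1$ orbits, so $\sum_{|F|=t}1/w(F)\le t+1$. Sum over $F$ and over the aligned members of $\mathcal G_F$. This gives
\[
\E\sum_{\substack{g\text{ aligned and}\\ \text{self-consistent}}}\big(1+|F(g)|\big)\,W(g)\ \le\ \frac2\kappa\sum_{t\ge0}\frac{(t+1)^2}{(1+\lambda)^t}=\kappa K.
\]
Let $\mathcal E$ be the event that the sum on the left is at most $K$. By Markov's inequality, $\Pr(\mathcal E)\ge1-\kappa$.

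\emph{Few labels are disputed.} Assume $\mathcal E$. Since $W(1-g)=W(g)$, every self-consistent $g$ has $W(g)\le K$. So $h$ is a candidate. Every candidate has $W(g)\ge1/K$, because $h$ is self-consistent. Therefore the set
\[
D^*:=\bigcup_{g\text{ aligned candidate}}F(g)
\]
has at most $K^2\le\tau$ elements.

Replacing $g_0$ by its complement changes neither $D$ nor the output law, so assume that $g_0$ is aligned. The labels of an aligned candidate differ from those of $g_0$ only inside $D^*$. Every other candidate is the complement of an aligned one, so its labels differ in at least $N-\tau>N/2$ places. Thus $D$ is the set of indices on which the aligned candidates are not unanimous. The target is one of them, so $D=D^*$, and $u^{g_0}=u^*$ outside $D$. Given the pairs, the learner therefore succeeds with probability $q_D(h\mid u^*)$.

\emph{Disputed labels can be dropped.} Call $F$ \emph{critical} if $1\le|F|\le\tau$ and $q_F(h\mid u^*)<q^*-\kappa$. We first show that critical sets are rare.

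Fix $t\in[\tau]$ and put $b:=\lfloor m/\tau\rfloor$. Draw independent uniform $t$-element sets $F_1,\dots,F_b\subseteq[N]$, and then a uniform $n$-element set $I$ that avoids their union. Let $R$ indicate that $A$ outputs $[h]$ on $(x_i,u_i^*)_{i\in I}$. By symmetry, $I$ is uniform, and given $F_j$ it is uniform among the sets that avoid $F_j$. So $\E R=q^*$ and $\E[R\mid F_j]=q_{F_j}(h\mid u^*)$. The $F_j$ are independent, so the variables $\E[R\mid F_j]-q^*$ are projections of $R-q^*$ onto orthogonal subspaces. Bessel's inequality gives
\[
b\operatorname{Var}\big(q_{F_1}(h\mid u^*)\big)\le\operatorname{Var}R\le\tfrac14.
\]
By Chebyshev's inequality, at most $N^t/(4b\kappa^2)$ sets of size $t$ are critical.

Now fix $F$ with $|F|=t$, and suppose that $\mathcal E$ holds and $D=F$. For each $i\in F$ choose an aligned candidate $g$ with $i\in F(g)$. The chosen hypotheses lie in the fixed set $\bigcup_{F'\subseteq F}\mathcal G_{F'}$, which has at most $2^{\tau+1}/\kappa$ members, and their sets $F(g)$ have union $F$. Also $w(F)\ge(N/(3\tau))^t$. A union bound over the choices and \eqref{eq:spread} give
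\[
\Pr(\mathcal E\text{ and }D=F)\le\Big(\frac{3\tau\,2^{\tau+1}}{\kappa N}\Big)^t.
\]
Summing over the critical sets,
\[
\Pr(\mathcal E\text{ and $D$ is critical})\le\frac\tau{4b\kappa^2}\Big(\frac{3\tau\,2^{\tau+1}}\kappa\Big)^\tau\le\kappa
\]
for large $n_0$, because $b\to\infty$ with $n$. So with probability at least $1-2\kappa$, the event $\mathcal E$ holds and $q_D(h\mid u^*)\ge q^*-\kappa$. The conditional success probability is at least $q^*-3\kappa$. No condition on $n_0$ involves the model, and (a) follows with $C\ge2n_0$.
\end{proof}

\subsection{The two extremal classes}

\begin{proof}[Proof of Proposition~\ref{prop:ends}]
(a) By Theorem~\ref{thm:id}(a), it suffices to bound $\nlab$ from above and $\nctr$ from below, for every fixed $\delta$.

Given $n$ examples, output $[g]$ for an affine $g$ with the fewest disagreements. Fix $0<\gamma<1/2-\eta$. With probability $1-o(1)$, one member of $[h]$ has at most $(\eta+\gamma)n$ disagreements. An affine $g\notin[h]$ agrees with each noisy label independently with probability $1/2$. So it has that few disagreements with probability at most $2^{-n(1-H_2(\eta+\gamma))}$. A union bound over the $2^{d+1}$ affine functions, with $\gamma\to0$, gives the upper bound.

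For the lower bound, compare $N$ randomly ordered pairs with $N$ uniform ordered pairs. By \eqref{eq:pairlaw}, the likelihood ratio is $(2-2\eta)^{N-v}(2\eta)^v$, where $v$ counts the pairs that do not cross the cut. With probability $1-o(1)$ under the target, it is at most $\ell:=2^{N(1-H_2(\eta))+o(N)}$. There are $2^d-1$ answers, and under the uniform law their output probabilities sum to at most $1$. So the average success probability is at most $o(1)+\ell/(2^d-1)$. This tends to $0$ for $N=\lfloor(1-\gamma)d/(1-H_2(\eta))\rfloor$ with fixed $\gamma\in(0,1)$.

(b) By Theorem~\ref{thm:id}(b), it suffices to bound $\nctr$ from above and $\nlab$ from below. For fixed $\gamma>0$, a set of $(1+\gamma)L\ln L$ independent uniform edges of $K_{L,L}$ connects all $2L$ vertices with probability $1-o(1)$ \citep{palasti63}. The bipartition of a connected graph is unique, so it determines $[h]$.

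After $(2-\gamma)L\ln L$ labeled examples, the number of unseen points on each side tends to infinity in probability, by the coupon collector's bound. Under a uniformly random target, all balanced completions of the observed labels are equally likely. Their number tends to infinity, so the success probability tends to $0$.
\end{proof}

\end{document}
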